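\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conclusion}[theorem]{Conclusion}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Explicit reconstruction of unbounded objects from one hologram in X-ray phase contrast imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Palamodov's inversion formula for the contrast transfer function model recovers an object supported in a disc. We give an explicit formula, valid at every Fresnel number, which only requires the object to vanish in a sector of opening greater than $90^\circ$. For the exact nonlinear intensity we give a formula for objects that vanish in a half-plane. Both angles, $90^\circ$ and $180^\circ$, are sharp, and in each model we find all convex object-free regions that ensure uniqueness. Between the two angles the linearized problem is explicitly solvable, while the exact problem is ambiguous even for arbitrarily weak objects. For noisy linearized data the method attains the optimal order of error.

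\medskip
\textbf{AMS} subject classification 78A45, 78A46, 30E20

\section{Introduction}

In propagation-based phase contrast imaging a plane coherent wave passes through a sample, and a detector placed downstream records the squared modulus of the field. Two real functions, the attenuation and the phase shift, have to be found from this single real image. This is possible only under an additional assumption, usually that the sample is surrounded by empty space. For a compactly supported sample, uniqueness was proved by Maretzke \cite{Mar}. For the linearized, or contrast transfer function (CTF), model, Maretzke and Hohage \cite{MH} proved Lipschitz stability when the support lies in a strip; finite detectors are treated in \cite{Mar2}. Palamodov \cite[Theorem 3.1]{Pal} inverted the CTF model explicitly for $L_2$ objects supported in a disc. His formula interpolates from the zeros of a sine-type generating function adapted to the Fresnel number. An iterative method for finite supports goes back to \cite{KJP}, and approximate two-point formulas for the Helmholtz model are given in \cite{NS}. Exact nonlinear formulas based on the logarithm of the intensity are known in off-axis holography \cite{SPDU}, where the object wave has a one-sided spectrum and is dominated by the reference wave.

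In this paper the sample may cover most of the beam. We show that the CTF model can be inverted explicitly as soon as an obtuse sector is left free (Theorem \ref{T}). This extends the theorem of \cite{Pal} from discs to complements of such sectors and dispenses with generating functions. If a half-plane is left free, no linearization is needed (Theorem \ref{N}). Theorems \ref{C} and \ref{A} show that neither condition on the angle can be relaxed and settle the uniqueness question for all convex free regions. The price for such large supports is that stability is only logarithmic; its exact order for sectors is found in Theorem \ref{S}.

\section{The exact model and the CTF-model}

Let $\mu$ be the attenuation, $\varphi$ the phase shift and $\psi=\mu+i\varphi$. The field behind the sample is $\exp(-\psi)=1+h$. We write
\[
\hat a(\eta)=F(a)(\eta)=\int \exp(-2\pi i x\cdot\eta)\,a(x)\dd x ,
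\]
denote the $L_2$ norm by $\|\cdot\|$ and the Schwartz space on $\R^2$ by $\Sw$. The Fresnel propagator $\D$ at the Fresnel number $\mathfrak f>0$ is the Fourier multiplier $\exp(-i\pi|\eta|^2/\mathfrak f)$. Our classes of objects are invariant under dilations, so we take $\sqrt{\mathfrak f}\,x$ as the new variable and assume $\mathfrak f=1$. The operator $\D$ is unitary in $L_2$, is an automorphism of $\Sw$ and $\Sw'$, and commutes with rigid motions. For $t\neq0$,
\begin{equation}
\D^{t}a(x)=\frac1{it}\,e^{i\pi|x|^2/t}\,F\bigl(e^{i\pi|y|^2/t}a\bigr)(x/t). \label{chirp}
\end{equation}
The hologram is the function
\begin{equation}
I=|1+\D h|^2 . \label{I}
\end{equation}
To first order in $\psi$ it equals $1-2\Psi$, where
\begin{equation}
\Psi=T\psi=\re\D\psi=\tfrac12\bigl(\D\psi+\D^{-1}\bar\psi\bigr). \label{CTF}
\end{equation}
Equivalently, $\hat\Psi=\cos(\pi|\eta|^2)\hat\mu+\sin(\pi|\eta|^2)\hat\varphi$, which is the CTF equation considered in \cite{Pal}.

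\section{Reconstruction of the phase shift and the attenuation}

\textbf{Definition.} Let $Q_\pm=\{w\in\mathbb C:\re w>0,\ \pm\im w>0\}$. For $N\geq1$, a bounded function $v$ on $[0,\infty)$ and $\zeta\in Q_+$, set
\begin{equation}
H_Nv(\zeta)=\frac{1}{\pi i\,E_N(\zeta)}\int_0^\infty\frac{E_N(w)\,v(w)}{w-\zeta}\dd w,
\qquad E_N(w)=\frac{N^w}{\Gamma(1+w)} . \label{H}
\end{equation}

We apply this operator to the data smoothed by a Gaussian. For $z\in\mathbb C^2$ write $z^2=z_1^2+z_2^2$ and put
\[
V(z)=\int e^{-\pi(z-y)^2}\Psi(y)\dd y,\qquad A(z)=\int e^{-\pi(z-y)^2}\D\psi(y)\dd y,
\]
the integrals being pairings of $\Sw$ with $\Sw'$. Both functions are entire. The first is known and the second is to be found.

\begin{theorem}\label{T}
Let $\psi=\mu+i\varphi\in L_q(\R^2)$, $1\leq q\leq\infty$, vanish in a sector with vertex at the origin, unit bisector $\nu$ and opening $\theta\in(\pi/2,\pi]$. Set
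\[
\kappa=-\cos\theta,\qquad c=\frac{4}{\sqrt{\pi\kappa}},\qquad v_p(w)=V\bigl(p+c\sqrt w\,\nu\bigr),\quad p\in\mathbb C^2 .
\]
Then for any $\zeta\in Q_+$ and $N\geq1$,
\begin{equation}
\bigl|H_Nv_p(\zeta)-A\bigl(p+c\sqrt\zeta\,\nu\bigr)\bigr|\leq
2\|\psi\|_q\,e^{13\pi|p|^2/\kappa}\,\frac{|\Gamma(1+\zeta)|}{\re\zeta}\,N^{-\re\zeta}. \label{err}
\end{equation}
Consequently $\mu$ and $\varphi$ are recovered from $\Psi$ by the formula
\begin{equation}
\hat\mu(\eta)+i\hat\varphi(\eta)=e^{\pi(1+i)|\eta|^2}\,
F_{x\to\eta}\Bigl(\lim_{N\to\infty}H_Nv_{x-c\sqrt\zeta\,\nu}(\zeta)\Bigr). \label{main}
\end{equation}
For $\theta\leq\pi/2$ the function $\Psi$ does not determine $\psi$, even if $\psi\in\Sw$.
\end{theorem}

\textbf{Remark.} Square roots take their principal values, and for $q>2$ the equality (\ref{main}) is one of distributions. Formula (\ref{main}) commutes with translations, so the vertex need not be known. An object supported in a disc vanishes in a half-plane. It is therefore recovered with $\kappa=1$ and any $\nu$, whatever the size and position of the disc.

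The proof rests on a dispersion relation which uses data on a half-line only.

\begin{lemma}\label{L}
Let $U_\pm$ be holomorphic in $Q_\pm$, continuous up to the boundary, and satisfy $|U_\pm(w)|\leq Me^{-2|\im w|}$. Let $v=(U_++U_-)/2$ on $[0,\infty)$. Then for $\zeta\in Q_+$ and $N\geq1$,
\[
|H_Nv(\zeta)-U_+(\zeta)|\leq\frac{M}{|E_N(\zeta)|\re\zeta}.
\]
\end{lemma}

This lemma is proved in Section \ref{sec:L}.

\textit{Proof of Theorem \ref{T}.} On $\R^2$ we have $\hat A=e^{-\pi(1+i)|\eta|^2}\hat\psi$. Thus (\ref{main}) follows from (\ref{err}), and
\[
A(z)=\frac1{1+i}\int\exp\Bigl(-\frac{\pi(z-y)^2}{1+i}\Bigr)\psi(y)\dd y .
\]
For $z=x+i\xi$,
\[
\re\frac{(z-y)^2}{1+i}=\frac12|x+\xi-y|^2-|\xi|^2 .
\]
Let $\rho(x)$ be the distance from $x$ to the complement of the sector. For $1\leq q'\leq\infty$ the $L_{q'}$ norm of $e^{-\pi|y|^2/2}$ over $\{|y|\geq\rho\}$ is at most $2e^{-\pi\rho^2/2}$. H\"older's inequality gives
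\begin{equation}
|A(x+i\xi)|\leq2\|\psi\|_q\exp\Bigl(\pi|\xi|^2-\frac\pi2\rho(x+\xi)^2\Bigr). \label{growth}
\end{equation}

Take $z=p+\lambda\nu$, where $\lambda=s+it$ and $0\leq t\leq s$. Put $m=s+t\geq|\lambda|$. Then $|\xi|\leq|p|+m/2$ and $|x+\xi-m\nu|\leq\sqrt2|p|$. Since $\rho(m\nu)=m\sin(\theta/2)$ and $\rho$ is $1$-Lipschitz,
\[
\rho(x+\xi)^2\geq m^2\sin^2(\theta/2)-2\sqrt2\,|p|\,m .
\]
Using $2\sin^2(\theta/2)=1+\kappa$ and $0<\kappa\leq1$ we obtain
\[
|\xi|^2-\frac12\rho(x+\xi)^2\leq|p|^2+(1+\sqrt2)|p|m-\frac{\kappa m^2}4
\leq\frac{13|p|^2}\kappa-\frac{\kappa|\lambda|^2}8 .
\]
For $w\in\overline{Q_+}$ this applies to $\lambda=c\sqrt w$, and $\pi\kappa|\lambda|^2/8=2|w|$. Hence the function $U_+(w)=A(p+c\sqrt w\,\nu)$ satisfies
\[
|U_+(w)|\leq Me^{-2|w|},\qquad M=2\|\psi\|_q\,e^{13\pi|p|^2/\kappa}.
\]
The same estimate with $\bar p$ in place of $p$ shows that
\[
U_-(w)=\overline{A\bigl(\bar p+c\sqrt{\bar w}\,\nu\bigr)}
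\]
obeys this bound in $\overline{Q_-}$. By (\ref{CTF}), $2V(z)=A(z)+\overline{A(\bar z)}$, so that $2v_p=U_++U_-$ on $[0,\infty)$. Lemma \ref{L} yields (\ref{err}).

For the last assertion, suppose that $\chi\neq0$ and that both $\chi$ and $\D^2\chi$ vanish in an open set $C$. Then $\chi^*=\overline{\D^2\chi}$ vanishes in $C$, and $\D\chi^*=\overline{\D\chi}$. Therefore
\begin{equation}
T(\chi-\chi^*)=0,\qquad T\bigl(i(\chi+\chi^*)\bigr)=0, \label{null}
\end{equation}
and at least one of these two objects is not zero. For $C=\{x_1>0,\ x_2>0\}$ take $\chi(x)=a(x_1)\,(\D_1^{-2}a)(x_2)$, where $0\neq a\in C_0^\infty(-\infty,0)$ and $\D_1$ is the one-dimensional propagator. Every sector with $\theta\leq\pi/2$ lies in a right angle. $\square$

\section{A dispersion relation on a half-line}\label{sec:L}

The argument follows Carleman's method of a quenching factor in the Cauchy integral, see \cite{Aiz}. The gamma function makes the integral converge on an infinite ray.

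\textit{Proof of Lemma \ref{L}.} By the product formula for $\Gamma$ we have, for $s\geq0$,
\[
\Bigl|\frac{\Gamma(1+s)}{\Gamma(1+s+it)}\Bigr|^2=\prod_{k\geq1}\Bigl(1+\frac{t^2}{(k+s)^2}\Bigr)\leq\frac{\sinh\pi t}{\pi t}\leq e^{\pi|t|}.
\]
It follows that
\begin{equation}
|U_\pm E_N|(s+it)\leq M\,E_N(s)\,e^{-(2-\pi/2)|t|} \label{UE}
\end{equation}
in $\overline{Q_\pm}$. The function $E_N(s)$ is integrable on $[0,\infty)$ and tends to zero. Integrate $U_\pm(w)E_N(w)/(w-\zeta)$ over the boundary of the square $0\leq s\leq l$, $0\leq\pm t\leq l$. By (\ref{UE}) the two sides not lying on the axes contribute $o(1)$ as $l\to\infty$. The only pole is $\zeta\in Q_+$. Adding the two resulting identities we get
\begin{multline*}
2\int_0^\infty\frac{E_N(w)v(w)}{w-\zeta}\dd w-2\pi i\,E_N(\zeta)U_+(\zeta)\\
=\int_0^{i\infty}\frac{E_N(w)U_+(w)}{w-\zeta}\dd w+\int_0^{-i\infty}\frac{E_N(w)U_-(w)}{w-\zeta}\dd w .
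\end{multline*}
On the imaginary axis $|w-\zeta|\geq\re\zeta$, and $E_N(0)=1$. Hence the modulus of the right side is at most
\[
\frac{2M}{(2-\pi/2)\re\zeta}\leq\frac{2\pi M}{\re\zeta}.
\]
It remains to divide by $2\pi iE_N(\zeta)$. $\square$

\section{Arbitrary convex free regions}

By a right angle we mean a sector of opening $\pi/2$ in any position, and by a strip the region between two parallel lines.

\begin{theorem}\label{C}
Let $C\subset\R^2$ be a nonempty open convex set. The operator $T$ is injective on the $L_2$ functions vanishing in $C$ if and only if $C$ is contained neither in a right angle nor in a strip. In this case every such function is given by the $L_2$ convergent series
\begin{equation}
\psi=2\sum_{n=0}^\infty(-S)^nP\D^{-1}\Psi,\qquad Sa=P\D^{-2}\bar a, \label{series}
\end{equation}
where $P$ is multiplication by the indicator of $\R^2\setminus C$.
\end{theorem}

\textbf{Remark.} The series is a twin-image elimination scheme of the kind proposed for finite supports in \cite{KJP}. The reduction of injectivity to an uncertainty principle is taken from \cite{MH}. For earlier uncertainty principles involving cones and half-spaces see \cite{Sh} and the survey \cite{EKPV}. The triangle argument below is in the spirit of the double cone theorem of Vladimirov and Borchers.

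We use three known facts. Here $WF_A$ is the analytic wave front set.

(i) If $g\in\Sw'$, then $WF_A(g)\subset\R^2\times\Sigma$, where $\Sigma$ is the set of limits of sequences $t_j\eta_j$ with $\eta_j\in\supp\hat g$ and $0<t_j\to0$ \cite[Lemma 8.4.17]{Hor}.

(ii) Let $g$ be a distribution and $\ell$ a real valued real analytic function in an open set. If $\ell$ attains its maximum over $\supp g$ at $x^0$ and $\mathrm d\ell(x^0)\neq0$, then $(x^0,\pm\mathrm d\ell(x^0))\in WF_A(g)$ \cite[Theorem 8.5.6]{Hor}.

(iii) For any two bounded intervals there is a nonzero function in $L_2(\R)$ that vanishes on the first and whose Fourier transform vanishes on the second \cite{AB}.

We denote by $C_\infty$ the recession cone of $C$, that is, the set of limits of sequences $t_jx_j$ with $x_j\in C$ and $0<t_j\to0$. It is a closed convex cone, and $C+C_\infty=C$.

\textit{Proof.} If $C$ lies in a right angle, $T$ is not injective by Theorem \ref{T}. Let $C\subset\{|x_1|<b\}$. By (iii) and the one-dimensional form of (\ref{chirp}) there is $a\neq0$ such that $a$ and $\D_1^2a$ vanish on $(-b,b)$. Then (\ref{null}) applies to $\chi=a(x_1)a(x_2)$.

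Now let $C$ lie neither in a right angle nor in a strip. We check that $C_\infty$ contains a right angle. If $C_\infty$ contains a line, then $C$ is a half-plane or the plane, and this is clear. Suppose that $C_\infty$ contains neither a line nor a right angle. After a rotation, $C_\infty\setminus\{0\}$ lies in the open first quadrant. Both coordinates are then bounded below on $C$, since otherwise $C_\infty$ would contain a unit vector with a nonpositive coordinate. So $C$ lies in a right angle, a contradiction.

We may thus assume that $C_\infty$ contains the closed first quadrant. One of the coordinates, say $x_1$, is unbounded below on $C$. Consequently every vertical line has an upward ray contained in $C$.

We claim that
\begin{equation}
a\in L_2,\quad a=0\text{ in }C,\quad\D^2a=0\text{ in }C\quad\Longrightarrow\quad a=0. \label{UP}
\end{equation}
Put $g=e^{i\pi|x|^2/2}a$. Then $g=0$ in $C$, and $\hat g=0$ in $C/2$ by (\ref{chirp}). By (i), $WF_A(g)$ contains no covector with both components positive. Let $(\alpha_1,\beta_2)$ and $(\beta_1,\alpha_2)$ be points of $C$ with $\alpha_j<\beta_j$, and let $\Delta$ be the closed triangle spanned by them and $(\alpha_1,\alpha_2)$. The function $\ell(x)=(x_1-\alpha_1)(x_2-\alpha_2)$ vanishes on the legs of $\Delta$, and $\supp g$ does not meet the hypotenuse. If $\supp g$ met the interior of $\Delta$, the maximum of $\ell$ over $\Delta\cap\supp g$ would be attained at an interior point. Both components of $\mathrm d\ell$ are positive there, which contradicts (ii). Hence $g=0$ inside $\Delta$.

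Keeping $\alpha_2$ fixed, we can take $\alpha_1$ arbitrary and then $\beta_1,\beta_2$ arbitrarily large. Therefore $g=0$ for $x_2>\alpha_2$. For almost every $\eta_1$, the function $\hat g(\eta_1,\cdot)$ is then an exponential times the boundary value of a Hardy class function. It vanishes on a ray, hence identically. This proves (\ref{UP}).

Finally, (\ref{CTF}) gives $2P\D^{-1}\Psi=\psi+S\psi$. The sum of the first $n$ terms of (\ref{series}) is therefore $\psi-(-S)^n\psi$. On the range of $P$ the operator $S^2=(P\D^2P)^*(P\D^2P)$ is a nonnegative contraction. If $S^2a=a$, then $\|P\D^2a\|=\|a\|$, so $\D^2a=0$ in $C$ and $a=0$ by (\ref{UP}). The spectral theorem gives $S^{2n}\psi\to0$. Since $\|S\|\leq1$, also $S^n\psi\to0$. This proves (\ref{series}) and the injectivity. $\square$

\section{Reconstruction of strong objects}

We turn to the exact model (\ref{I}).

\textbf{Definition.} An object $h\in\Sw'$ is called \textit{regular} if the scattered wave $u=\D h$ is bounded and continuous, and $u(x_1,x_2)\to0$ as $x_1\to+\infty$ for each $x_2$.

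By (\ref{chirp}) and the Riemann--Lebesgue lemma, $h$ is regular if $h\in L_1$ or $\hat h\in L_1$. Since $|e^{-\psi}-1|\leq|\psi|$ for $\mu\geq0$, this covers all objects of \cite{Pal} with nonnegative attenuation. A homogeneous plate occupying $\{x_1<0\}$ is also regular, because its scattered wave is a Fresnel integral. No smallness is assumed, and $I$ may have zeros.

\begin{theorem}\label{N}
Let $h$ be regular and vanish for $x_1>0$. Fix $x_2$. For every sufficiently large $R$ the formula
\begin{equation}
G(R+\zeta)=e^{-i\pi(R+\zeta)^2}\Bigl(\exp\Bigl(\frac12\lim_{N\to\infty}H_N\bigl[\log I(R+\cdot\,,x_2)\bigr](\zeta)\Bigr)-1\Bigr) \label{G}
\end{equation}
defines a holomorphic function of $\zeta\in Q_+$, and on the whole line $x_1\in\R$
\begin{equation}
u(x_1,x_2)=e^{i\pi x_1^2}\sum_{n=0}^\infty g_n\Bigl(\frac{x_1-R-2-i}{x_1-R-2+i}\Bigr)^n, \label{u}
\end{equation}
where
\[
g_n=\frac1{2\pi i}\int_{|\tau|=1/2}G\Bigl(R+2+i\,\frac{1+\tau}{1-\tau}\Bigr)\frac{\mathrm d\tau}{\tau^{n+1}}.
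\]
The series converges in $L_2(\mathrm dx_1/(1+x_1^2))$. Thus $e^{-\psi}=1+\D^{-1}u$ is found explicitly from the restriction of $I$ to any half-plane $\{x_1>b\}$.
\end{theorem}

\textbf{Remark.} The sum (\ref{u}) is the same for all large $R$, so one may let $R\to\infty$ instead of estimating the threshold. The phase shift is obtained modulo $2\pi$, as it must be. Passing to $\log I$ is the device of Kramers--Kronig and off-axis methods \cite{SPDU}. Here $u$ need not have a one-sided spectrum, and its decay in a complex quadrant is used instead. The expansion (\ref{u}) is the one underlying Weeks' inversion of the Laplace transform \cite{W}.

\textit{Proof.} By (\ref{chirp}) the Fourier transform of $e^{-i\pi|x|^2}u$ is supported in $\{\eta_1\geq0\}$. Hence for $a\in C_0^\infty(-\infty,0)$ the function
\[
x_2\mapsto\int e^{-i\pi s^2}u(s,x_2)\,\hat a(s)\dd s
\]
vanishes as a distribution. It is continuous, so it vanishes everywhere. For our fixed $x_2$, the bounded continuous function $G(s)=e^{-i\pi s^2}u(s,x_2)$ therefore has its spectrum in $[0,\infty)$. Its Poisson integral, also denoted by $G$, is bounded and holomorphic in the upper half-plane and continuous in the closure. We show that it satisfies (\ref{G}).

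Set $u(z)=e^{i\pi z^2}G(z)$, so that
\[
|u(s+it)|=e^{-2\pi st}|G(s+it)| .
\]
Since $G(s)\to0$ as $s\to+\infty$, the Poisson formula shows that $G(s+it)\to0$ uniformly for $0\leq t\leq1$. For $t\geq1$ and $s\geq1$ we have $|u(s+it)|\leq e^{-2t}e^{2-2\pi s}\sup|G|$. Hence for all large $R$
\[
|u(R+w)|\leq\tfrac12e^{-2\im w},\qquad w\in\overline{Q_+}.
\]
The principal branch $U_+(w)=\log(1+u(R+w))$ is then holomorphic in $Q_+$, and $|U_+(w)|\leq e^{-2\im w}$. Put $U_-(w)=\overline{U_+(\bar w)}$. For $w\geq0$ we have $U_+(w)+U_-(w)=\log I(R+w,x_2)$, and Lemma \ref{L} gives (\ref{G}).

The map $\tau\mapsto R+2+i(1+\tau)/(1-\tau)$ takes the unit disc onto the upper half-plane. It takes $|\tau|=1/2$ to the circle with centre $R+2+5i/3$ and radius $4/3$, which lies in $R+Q_+$. The composition of $G$ with this map is a bounded holomorphic function with Taylor coefficients $g_n$. Its Taylor series converges to its boundary values in $L_2$ of the unit circle. In the variable $x_1$ this is (\ref{u}). $\square$

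\section{Non-uniqueness in the exact model}

Let $B$ be the Banach space of functions on $\R^2$ with finite norm $|a|_B=\|\hat a\|_1+\|a\|$. Its elements are continuous, and
\[
\sup|a|\leq|a|_B,\qquad|ab|_B\leq\|\hat a\|_1|b|_B .
\]
The propagator $\D$ and multiplication by $e^{2\pi i\eta\cdot x}$ are isometries of $B$. All objects in $B$ are regular.

\begin{theorem}\label{A}
Let $C$ be a nonempty open convex set that contains no half-plane, and let $h_0\in\Sw$ vanish in $C$. Every neighbourhood of $h_0$ in $B$ contains two different objects $h_+$ and $h_-$ that vanish in $C$ and satisfy
\[
|1+\D h_+|=|1+\D h_-|\quad\text{on }\R^2 .
\]
\end{theorem}

We remove an error step by step, using the non-oscillating part of a product of two rapidly oscillating corrections. This idea comes from Nash's construction of isometric imbeddings \cite{Nash}.

\textit{Proof.} Let $X=\{v\in\Sw:\D^{-1}v=0\text{ in }C\}$. Choose a smooth function $\beta$, bounded together with each of its derivatives, equal to $1$ on $C$ and supported within distance $1$ from $C$. Put $\Pi v=\D(\beta\D^{-1}v)$. Then $v-\Pi v\in X$ for every $v\in\Sw$.

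\textbf{Step 1.} The cone $C_\infty$ contains no half-plane, so there is a unit vector $\omega$ with $\omega\notin C_\infty$ and $-\omega\notin C_\infty$. Put $e_t(x)=e^{2\pi it\omega\cdot x}$. We claim that for each $v\in\Sw$ and each $k$
\begin{equation}
\Pi(e_tv)=O(|t|^{-k})\quad\text{in every seminorm of }\Sw,\quad t\to\pm\infty. \label{osc}
\end{equation}
Indeed,
\[
\D^{-1}(e_tv)(x)=e^{i\pi t^2}e_t(x)\,(\D^{-1}v)(x+t\omega).
\]
There is $\gamma>0$ such that $|x+t\omega|\geq\gamma(|x|+|t|)$ for $x\in\supp\beta$ and large $|t|$. Otherwise a sequence $x_j/|t_j|$ with $x_j\in\supp\beta$ and $|t_j|\to\infty$ would converge to $\omega$ or $-\omega$. Now (\ref{osc}) follows from $\D^{-1}v\in\Sw$.

\textbf{Step 2.} For each $\varepsilon>0$ there is an open neighbourhood $O(\varepsilon)$ of zero in $\Sw$ with the following property. Each $f\in O(\varepsilon)$ satisfies $|f|_B<\varepsilon$ and is a limit in $\Sw$ of products $-ab$, where $a,b\in\Sw$, $a$ is real, and $|a|_B,|b|_B\leq\varepsilon$.

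To see this, take a real $\chi\in C_0^\infty$ equal to $1$ near the origin, and set $\chi_j(x)=\chi(x/j)$. The number $k_0=\|\hat\chi_j\|_1$ does not depend on $j$. Let $m$ be the positive multiple of $(1+|x|^2)^{-2}$ with $k_0|m|_B=\varepsilon$. Define $O(\varepsilon)$ by the conditions $|f|_B<\varepsilon$ and $k_0|f/m|_B<\varepsilon$. The functions $a=\chi_jm$ and $b=-\chi_jf/m$ have the required bounds, and $-ab=\chi_j^2f\to f$ in $\Sw$.

\textbf{Step 3.} Let $u_0=\D h_0\in X$, and place the origin so that $|u_0(0)|<1/2$. Fix $0<\sigma<1/2$ and a real $a_0\in\Sw$ with $a_0(0)>0$ and $|a_0|_B\leq\sigma$. Put $\varepsilon_n=2^{-n-3}a_0(0)$, $n\geq0$. We construct real $r_n\in\Sw$, together with $u_n\in X$ and $f_n\in O(\varepsilon_n)$, such that
\begin{equation}
r_n(1+u_n)-f_n\in X,\qquad|r_{n+1}-r_n|_B\leq2\varepsilon_n,\qquad|u_{n+1}-u_n|_B\leq2\varepsilon_n. \label{ind}
\end{equation}
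Start with $r_0=a_0(e_t+e_{-t})/2$ and $f_0=\Pi(r_0(1+u_0))$. By (\ref{osc}), $f_0\in O(\varepsilon_0)$ if $t$ is large.

Given $r_n,u_n,f_n$, choose $a,b$ as in Step 2 with $|a|_B,|b|_B\leq\varepsilon_n$ and $f_n+ab\in O(\varepsilon_{n+1})$. With a new parameter $t$ set
\[
r_{n+1}=r_n+a(e_t+e_{-t}),\qquad u_{n+1}=u_n+be_t-\Pi(be_t)\in X .
\]
Then
\begin{gather*}
r_{n+1}(1+u_{n+1})=r_n(1+u_n)+ab+J_t-r_{n+1}\Pi(be_t),\\
J_t=a(1+u_n)(e_t+e_{-t})+r_nb\,e_t+ab\,e_{2t}.
\end{gather*}
Since $J_t-\Pi J_t\in X$, the first condition in (\ref{ind}) holds at the index $n+1$ with
\[
f_{n+1}=f_n+ab+\Pi J_t-r_{n+1}\Pi(be_t).
\]
The seminorms of $r_{n+1}$ grow at most polynomially in $t$. By (\ref{osc}) the last two terms tend to zero in $\Sw$, and so does $\Pi(be_t)$. For large $t$ we thus get $f_{n+1}\in O(\varepsilon_{n+1})$ and both inequalities in (\ref{ind}).

\textbf{Step 4.} We have $\sum2\varepsilon_n=a_0(0)/2\leq\sigma/2$. Hence $r_n\to r$, $u_n\to u$ and $f_n\to0$ in $B$, where $r$ is real and
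\[
|r|_B\leq2\sigma,\qquad|u-u_0|_B\leq\sigma,\qquad r(0)\geq a_0(0)/2>0,\qquad|u(0)|<1 .
\]
By (\ref{ind}), $u$ and $r(1+u)$ belong to the closure of $X$ in $B$. Therefore the objects
\[
h_\pm=\D^{-1}\bigl(u\pm ir(1+u)\bigr)
\]
vanish in $C$. They are different because $r(1+u)\neq0$ at the origin. The fields $1+\D h_\pm=(1\pm ir)(1+u)$ have the same modulus. Finally $|h_\pm-h_0|_B\leq\sigma(4+2|h_0|_B)$, and $\sigma$ is arbitrarily small. $\square$

Taking $h_0=0$ and $\psi_\pm=-\log(1+h_\pm)$ we get examples that are as small as we please in $L_2\cap L_\infty$. Together with Theorems \ref{T} and \ref{N} this gives the following.

\begin{conclusion}
The exact hologram determines every object $h\in B$ vanishing in a nonempty open convex set $C$ if and only if $C$ contains a half-plane. For a sector of opening $\pi/2<\theta<\pi$ the CTF model is inverted by (\ref{main}), although there are arbitrarily weak distinct objects with the same exact hologram.
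\end{conclusion}

\section{Truncation and noise}

We return to the CTF model and a fixed sector as in Theorem \ref{T}. Let $\mathcal M$ be the set of objects that vanish in the sector and satisfy
\[
\|\psi\|+\|\,|x|\psi\|+\|\nabla\psi\|\leq1 .
\]
Below, $K$ denotes various constants that depend only on $\theta$.

\begin{theorem}\label{S}
For every sufficiently small $\delta>0$, a truncation of the method of Theorem \ref{T} gives an explicit linear map $\tilde\Psi\mapsto\tilde\psi$ such that
\[
\|\tilde\psi-\psi\|\leq K\bigl(\log(1/\delta)\bigr)^{-1/2}
\]
whenever $\psi\in\mathcal M$ and $\|\tilde\Psi-T\psi\|\leq\delta$. The worst-case error of any method under these conditions is at least $K^{-1}(\log(1/\delta))^{-1/2}$.
\end{theorem}

\textit{Proof.} Define the parameters by
\begin{gather*}
\gamma=\pi(1+9c)^2+1,\qquad4L=13\pi/\kappa+7\gamma+1,\\
N=\tfrac12\log(1/\delta),\qquad R^2=Ne^{-L}/16,\qquad n=\lceil2\gamma R^2\rceil ,
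\end{gather*}
and let $\delta$ be so small that $R\geq1$. Let $\tilde v_p$ be computed from $\tilde\Psi$ in the same way as $v_p$ from $\Psi$. For $|p|\leq R$, the Cauchy--Schwarz inequality gives $|\tilde v_p-v_p|\leq\delta e^{\pi R^2}$ on $[0,\infty)$. Since $\Gamma(1+w)\geq k!/2$ on $[k,k+1]$,
\[
\int_0^\infty E_N(w)\dd w\leq2Ne^N\leq e^{2N}=1/\delta .
\]

Put $a(\lambda)=A(p+c\lambda\nu)$, $\tilde a(\lambda)=H_N\tilde v_p(\lambda^2)$ and $\lambda_0=(3+i)R$. In the disc $|\lambda-\lambda_0|\leq R/2$ the number $\zeta=\lambda^2$ satisfies $4R^2\leq\re\zeta\leq16R^2$ and $\im\zeta\geq1$. As $|\Gamma(1+s+it)|\leq\Gamma(1+s)\leq s^s$ for $s\geq1$, we have $|E_N(\zeta)|^{-1}\leq e^{-4LR^2}$. By (\ref{H}) and (\ref{err}), in this disc
\[
|\tilde a-a|\leq e^{-4LR^2}\bigl(2e^{13\pi R^2/\kappa}+e^{\pi R^2}\bigr)\leq3e^{-(7\gamma+1)R^2}.
\]
In the disc $|\lambda-\lambda_0|\leq8R$, estimate (\ref{growth}) gives $|a|\leq2e^{(\gamma-1)R^2}$. Let $\tilde A(p)$ be the value at $\lambda=0$ of the Taylor polynomial of $\tilde a$ of degree $n-1$ centred at $\lambda_0$. We have $|\lambda_0|\leq4R$ and $2\gamma R^2\leq n\leq3\gamma R^2$, so Cauchy's inequalities in the two discs yield
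\begin{equation}
|\tilde A(p)-A(p)|\leq3\cdot8^ne^{-(7\gamma+1)R^2}+4\cdot2^{-n}e^{(\gamma-1)R^2}\leq7e^{-R^2},\quad|p|\leq R. \label{loc}
\end{equation}

Let $u=\D\psi$ and $p=x+i\xi$. The Gabor transform
\[
\mathcal W\psi(p)=\sqrt2\,e^{-\pi|\xi|^2}A(p)=\sqrt2\int u(y)\,e^{-\pi|y-x|^2}e^{2\pi i\xi\cdot(y-x)}\dd y
\]
is an isometry from $L_2(\R^2)$ into $L_2(\mathbb C^2)$. More precisely, by Plancherel's theorem the integrals of $|\mathcal W\psi|^2$ over $\xi$ and over $x$ are the convolutions of $2e^{-2\pi|\cdot|^2}$ with $|u|^2$ and with $|\hat u(-\cdot)|^2$, respectively. From $\hat u=e^{-i\pi|\eta|^2}\hat\psi$ we get $\|\,|x|u\|+\|\,|\eta|\hat u\|\leq K$. Hence $\|\,|p|\,\mathcal W\psi\|\leq K$. Define
\[
\tilde\psi=\mathcal W^*\bigl(\sqrt2\,e^{-\pi|\xi|^2}\tilde A(p)\,\mathbf 1_{|p|\leq R}\bigr).
\]
Since $\psi=\mathcal W^*\mathcal W\psi$, (\ref{loc}) implies $\|\tilde\psi-\psi\|\leq KR^2e^{-R^2}+K/R$. This is the upper bound.

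For the lower bound take $g=i\D^{-1}e^{-\pi|x|^2}$. Then $Tg=0$ and $|g|=2^{-1/2}e^{-\pi|x|^2/2}$. Let $\chi$ be smooth and supported in the unit disc, with $0\leq\chi\leq1$ and $\chi=1$ for $|x|\leq1/2$. Define $l$ by $\delta=e^{-\pi l^2/8}$, and put
\[
g_l(x)=\chi(x/l+\nu)\,g(x+l\nu).
\]
This function vanishes for $x\cdot\nu>0$, hence in the sector, and
\[
\|Tg_l\|\leq\|(1-\chi(\cdot/l))g\|\leq\delta .
\]
For large $l$ we have $\|g_l\|\geq1/2$ and $\pm g_l/(Kl)\in\mathcal M$. Both of these objects are compatible with the data $\tilde\Psi=0$. Any method errs on one of them by at least $1/(2Kl)$. $\square$

\end{document}
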